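# Online Caching Based on Few Markers: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A caching algorithm based on pattern matching inspects what followed earlier occurrences (*markers*) of the current context. Each marker serves as a sample of the future, and we ask how many are needed. Suppose that the source is arbitrary and unknown, and that the algorithm receives $m$ independent samples of the future at each page fault. For a cache of size $k$, we prove that the best competitive ratio against the optimal online algorithm, which knows the source, is $\Theta(1+\sqrt{(\log k)/m})$. For $m=o(\log k)$ it is $(1+o(1))\sqrt{2(\ln k)/m}$. In particular, one sample per fault lowers the ratio from about $\ln k$ to about $\sqrt{2\ln k}$. With markers in place of samples, our algorithm attains the same ratio on every stationary source, with no mixing assumption.

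**Keywords:** Online Computation; Caching; Sample Complexity; Universal Algorithm.

## 1 Introduction

It is often easier to produce a plausible continuation of an input sequence than to describe its law. One can run a simulator, or look up what happened the last time the input looked as it does now. Each continuation takes work to produce and to read, so it matters how the quality of online decisions depends on their number.

We study this question for *caching*, or *demand paging*. Requests name pages from a set $\mathcal A$ of size $N$, and a cache holds $k<N$ pages. A request for an absent page is a *fault*, upon which that page is fetched and another is evicted. The requests come from an unknown source. Our benchmark is $ON$, the online algorithm that knows the source and minimizes the expected number of faults.

The question comes from the universal algorithm of Pandurangan and Szpankowski [16]. At a fault at time $n$, it locates the earlier copies of a suffix of the request sequence, called markers, whose number is polynomial in $n$. It uses them to estimate which page of each cached pair will be requested first, and passes the estimates to an eviction rule of Lund et al. [11]. This is $(4+o(1))$-competitive on rapidly mixing sources, essentially because the markers behave like independent samples of the future. What can be achieved with only $m$ samples per fault, or with just one?

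We show that for all $k,N,m$ the optimal ratio lies between $R-O(1+R^{2/3})$ and $R+O(1+R^{6/7})$, where
$$R=\sqrt{\frac{2\ln k}{m}}.$$
The upper bound is attained by an algorithm that stores $O(k)$ numbers and solves no linear program. The lower bound allows unlimited time and memory. It implies that a constant ratio requires $\Omega(\log k)$ samples per fault.

The square root comes from carrying evidence over from one fault to the next. We show that symmetric rules that use only the current samples, such as the rule of [16], have ratio $\Omega((\log k)/m)$.

Section 2 reviews earlier work, and Section 3 describes the model and the algorithm. The theorems are stated and proved in Section 4. Section 5 discusses their limits.

## 2 Background and Related Work

With no information about the source, the optimal randomized ratio against the offline optimum is $1+1/2+\cdots+1/k\sim\ln k$ [5, 13]. For a known source, efficient algorithms achieve constant ratios against $ON$. Karlin et al. [10] proved this for Markov chains. Lund et al. [11] obtained ratio 4 for any source with their dominating distribution algorithm, DOM. Pabbaraju and Vakilian [15] improved its analysis to 2, and Vakilian [18] showed that 2 is tight for some choices of the dominating distribution.

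Previous work with sampled data estimates the source accurately and then acts on the estimate. This is done for pairwise probabilities in [16] and for a transition matrix in [15]. Coester and Tudose [4] learn nearly optimal policies for Markov task systems, with sample bounds that are exponential when specialized to paging.

In our model, Hoeffding's inequality makes all pairwise estimates accurate once $m$ is a large multiple of $\log k$, and the analysis of [11] then gives a constant ratio. Thus the sufficiency of $O(\log k)$ samples is implicit in earlier work. For bounded $m$ we know of no earlier bound better than $O(\log k)$, and we know of no earlier lower bound that grows with $k$ for any $m\ge1$.

The closest trade-off is due to Im et al. [8]. By querying the next request times of $b$ pages per fault, they obtain ratio $O(\log_{b+1}k)$ against the offline optimum when the answers are correct (see also [17]). Our samples need not resemble the actual future. They only have the same conditional law, as in prophet inequalities from samples [1].

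We borrow several tools. Our weight update combines the betting function $\epsilon u^{\epsilon-1}$ of Vovk et al. [19] with fixed share [7], and our eviction distribution mixes past weight vectors in the spirit of [2]. The analysis uses eviction chains [12], a pairing modeled on the charging schemes of [11, 15], and min-wise sampling [3]. Lemma 4.9 is a variant of known consistency results for context-matching estimators, such as [14].

## 3 The Caching Algorithm

Let $N>k\ge2$ and $m\ge1$. All algorithms start with the same full cache. A *source* is any law of an infinite request sequence $X_1,X_2,\ldots$.

For a word $y$, let $\mathrm{ord}(y)$ list the pages by first appearance in $y$, with the absent pages last in a fixed order. The *true order* at time $t$ is $\mathrm{ord}(X_{t+1}^\infty)$. In any order, $p\succeq b$ means that $p=b$ or $p$ comes after $b$.

**Definition 3.1** *A* sample *at time $t$ is a word drawn, with fresh randomness, from the conditional law of $X_{t+1}^\infty$ given $X_1^t$. An* $m$-sample algorithm *sees the requests online and receives $m$ independent samples at each of its faults, before it evicts. It has no other information about the source. It is* $\rho$-competitive *if $E[A_n]\le\rho E[ON_n]+o(n)$ for every source. Here $A_n$ counts its faults on $X_1^n$, and $ON_n$ counts those of an optimal online algorithm for that source and horizon.*

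The following heuristic motivates the algorithm. Give each cached page a weight, and evict pages in proportion to weight. Let $b$ be a page that $ON$ has evicted and we have not. If $b$ outlasts $y$ more of our faults, the pages requested after $b$ should have total weight about $e^{-y}$. Since $ON$ is online, the same should hold in a sample. Dividing the weight of each page by the weight behind it in the sample then multiplies the weight of $b$ by about $e^y$. Over $T$ faults these factors multiply to $e^{mT^2/2}$, which reaches $k$ at $T=R$.

One obstacle is that a few heavy pages behind $b$ can suppress its gain and then be evicted. We limit their influence by splitting the pages into piles.

Let $s_0$ be a sufficiently large absolute constant, and let $s$ be the least integer with $s\ge s_0$ and $s^7\ge R$. Put
$$r=s^7,\qquad \epsilon=s^{-1},\qquad \beta=s^{-3},\qquad \eta=s^{-11},\qquad K=2s^9 .$$
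For a weight vector $v$ and a set $W$, we write $v(W)=\sum_{p\in W}v(p)$.

**Sampled Caching Algorithm:**
Keep vectors $v$ and $\pi$ on the cache $C$. Initially $v$ is the uniform distribution and $\pi=0$. If the requested page $x$ is in $C$, set $\pi(x)=0$. Otherwise do:

1. For each of the $m$ samples in turn:
   - Go through the pages of $C$ from last to first in the order of the sample. Put each on the currently lightest of $K$ initially empty piles, with weights given by $v$. Let $u(p)$ be the weight of the pile of $p$ just after $p$ is placed.
   - Put $g(p)=\epsilon\,v(p)\,(Ku(p))^{\epsilon-1}$, and update
   $$v(p)\leftarrow(1-2\beta)v(p)+\beta\,\frac{g(p)}{g(C)}+\frac\beta k .$$
2. Let $\bar v$ be the average of the $m$ vectors $v$ with which the piles were formed. If $\pi(C)>0$, set $\pi\leftarrow(1-\eta)\pi/\pi(C)+\eta\bar v$. Otherwise set $\pi\leftarrow\bar v$.
3. Evict a page drawn from $(1-\epsilon)\pi+\epsilon\bar v$. Give $x$ the $v$-weight of the evicted page and $\pi$-weight zero.

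Given the sampled orders, a fault takes $O(mk\log k)$ real operations and a hit takes $O(1)$. The vector $v$ is always a distribution with entries at least $\beta/k$. We need three properties of the piles.

**Lemma 3.1** *For any order and any $b\in C$, let $W=\{p\in C:p\succeq b\}$. Then:*

*(a) $g(C)\le1$;*

*(b) $Ku(b)\le v(W)+Kv(b)$;*

*(c) $u(b)\le v(W\setminus B)$ for every set $B$ with $b\notin B$ and $|B|<K$.*

**Proof.** By concavity, $\epsilon v(p)u(p)^{\epsilon-1}\le u(p)^\epsilon-(u(p)-v(p))^\epsilon$. This telescopes along each pile. If the final pile weights are $w_1,\ldots,w_K$, we get $g(C)\le K^{\epsilon-1}\sum_jw_j^\epsilon\le1$.

Just before $b$ is placed, the piles partition $W\setminus\{b\}$. The lightest weighs at most the average, which gives (b). Some pile avoids $B$, which gives (c). ∎

When no samples are supplied, we obtain orders by pattern matching. At time $t$, let $d=\lceil\sqrt j\,\rceil$, where $j=\lceil\log_2t\rceil$. A *marker* is a position $q$ with $d\le q<t$ and $X_{q-d+1}^q=X_{t-d+1}^t$. In place of each sample, we choose a marker $q$ independently and uniformly and use $\mathrm{ord}(X_{q+1}^t)$. If there is no marker, we use a fixed order. We call this the *marker version* of the algorithm. Unlike [16], it uses a deterministic context length.

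## 4 Main Result and Analysis

To treat both versions together, we allow the $m$ orders at time $t$ to be drawn independently from any law that depends only on $X_1^t$. Let $\delta_t$ be the total variation distance between that law and the conditional law of the true order given $X_1^t$. Put $\Delta_n=\sum_{t\le n}E[\delta_t]$. For exact samples, $\Delta_n=0$. Implied constants are absolute unless stated otherwise.

**Theorem 4.1** *Let $N>k\ge2$, $m\ge1$ and $R=\sqrt{2(\ln k)/m}$.*

*(i) For every source and every $n$, the Sampled Caching Algorithm satisfies*
$$E[A_n]\le\big(R+O(1+R^{6/7})\big)E[ON_n]+O(\Delta_n\log k).$$

*(ii) Every $\rho$-competitive $m$-sample algorithm has $\rho\ge R-O(1+R^{2/3})$.*

**Theorem 4.2** *For every stationary source, the marker version satisfies*
$$E[A_n]\le\big(R+O(1+R^{6/7})\big)E[ON_n]+o(n).$$

Call an $m$-sample algorithm *forgetful* if the law of the evicted page is a function of the orders that the current samples induce on the cache, and this function commutes with renaming the pages. One example is to evict the last page of a single sample. Another is the rule of [16] applied to $m$ samples, with ties in its linear program broken after a random renaming.

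**Theorem 4.3** *Every $\rho$-competitive forgetful algorithm has $\rho=\Omega((\log k)/m)$.*

We begin with Theorem 4.1(i). Fix $n$, take $ON$ to be deterministic, and write $Q=ON_n$. Unless stated otherwise, "fault" means a fault of our algorithm up to time $n$. For the $i$th fault we use the following notation:

- $t_i$ is its time, and $\succeq_i$ is the true order at that time;
- $C_i$ is our cache before the eviction, and $e_i$ is the evicted page;
- $O_i$ is the cache of $ON$ after it serves the request;
- $v_{i,j}$ is the vector $v$ just before the $j$th sample is processed;
- $\bar v_i$ and $\pi_i$ are the distributions produced in Step 2.

Each eviction by $ON$ creates a *target*. The target is *alive* at fault $i$ if it was created by time $t_i$, its page has not been requested since, and its page is in $C_i$. The set $D_i$ of alive targets corresponds bijectively to $C_i\setminus O_i$. We use the same letter for a target and its page. Let $c_i=|D_i|$.

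Give distinct *labels* to the pages outside our cache. At fault $i$, the label $\lambda_i$ of the fetched page passes to $e_i$. The labels carried by $O_i\setminus C_i$ just before this are called *exposed*, and they form a set $\mathcal L_i$. Thus $\lambda_i\in\mathcal L_i$ and $|\mathcal L_i|=c_i\ge1$. Put $D_0=\mathcal L_0=\emptyset$.

**Lemma 4.1** *(a) A target that is ever alive is alive on an interval of faults, beginning with the first fault at or after its creation. Consequently $\sum_i|D_i\triangle D_{i-1}|\le2Q$, and $e_i\in D_i$ for at most $Q$ faults.*

*(b) $|\mathcal L_i\setminus\mathcal L_{i-1}|\le1$, with equality only if $ON$ faults at time $t_i$.*

**Proof.** A page enters our cache only when it is requested, and there are $Q$ targets. This gives (a).

Part (b) holds for $i=1$, because both algorithms first fault at time $t_1$. Let $i>1$ and $p\in O_i\setminus C_i$. If $p=e_{i-1}$, its label is $\lambda_{i-1}\in\mathcal L_{i-1}$. Otherwise $p$ was outside $C_{i-1}$ with the same label. That label was exposed unless $ON$ fetched $p$ during $(t_{i-1},t_i]$. A request for $p$ in this interval is a fault for us, so in that case $ON$ fetched $p=X_{t_i}$ at time $t_i$. ∎

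For a vector $v$, an order $\sigma$ and a cached page $b$, form the piles and define the *gain*
$$h(v,\sigma,b)=\ln(\beta\epsilon)-(1-\epsilon)\ln(Ku(b)).$$
Let $G_i(b)$ be the average over $j\le m$ of $h(v_{i,j},\sigma_{i,j},b)$, where $\sigma_{i,j}$ is the $j$th sampled order at fault $i$. Let $G_i^*(b)$ be the same average with every $\sigma_{i,j}$ replaced by the true order. Put $\Lambda=\ln(k/\beta)=O(\log k)$, so that
$$\Lambda/m\le r^2/2+3\ln s\le r^2. \tag{1}$$

**Lemma 4.2** *(a) If $b\in C_i$ for all $i$ in an interval $I$, and $J\subseteq I$, then*
$$\sum_{i\in J}G_i(b)\le\Lambda/m+4\beta|I|.$$

*(b) Suppose that $\chi_i\in\{0,1\}$ and $b_i\in C_i$ are determined by $X_1^{t_i}$, the samples and coins of earlier faults, and auxiliary independent randomness. Then*
$$E\sum_i\chi_iG_i^*(b_i)\le E\sum_i\chi_iG_i(b_i)+\Lambda\Delta_n .$$

**Proof.** By Lemma 3.1(a), an update multiplies $v(b)$ by at least $\max(1-2\beta,e^h)$. Hence $\ln v(b)$ changes by at least $\max(h,0)-4\beta$. Since $v(b)$ stays in $[\beta/k,1]$, summing over $I$ gives (a).

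For (b), condition on $X_1^t$, the auxiliary randomness, and everything drawn before the $j$th sample at time $t$. The true order still has its law given $X_1^t$, because the other variables are generated from $X_1^t$ and independent randomness. The law of the next sampled order is within $\delta_t$ of this law. As $u(b)\in[\beta/k,1]$, the gain ranges over an interval of length at most $\Lambda$. The two conditional expected gains therefore differ by at most $\Lambda\delta_t$. Average over $j$ and sum over $t$. ∎

We can choose $b_i$ from $D_i$ in part (b) because $ON$ is online.

We now divide the faults into two kinds. If $ON$ has faulted $q_i$ times up to and including time $t_i$, we assign fault $i$ to *period* $\lfloor q_i/s^9\rfloor$. In each period, the first fault with $c_i\le s^8$ and all later faults of that period form a *block*, which may be empty. Faults outside the blocks are *crowded*. They have $c_i>s^8$ and form a prefix of their period. Let $F'$ be the number of crowded faults, and let $F''$ be the number of faults in blocks.

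**Lemma 4.3** $E[F']\le18s^6E[Q]+2\Lambda\Delta_n$.

**Proof.** Give the targets independent uniform priorities in $[0,1]$, independent of everything else. Let the *leader* $b_i$ be the target of least priority in $D_i$. Conditionally on the runs of both algorithms, $b_i$ is uniform in $D_i$, and for $i>1$,
$$\Pr(b_i\ne b_{i-1})=\frac{|D_i\triangle D_{i-1}|}{|D_i\cup D_{i-1}|}\le\frac{|D_i\triangle D_{i-1}|}{c_i}. \tag{2}$$

Split the crowded faults into maximal intervals with a constant leader. Each interval starts at the first fault of a period or at a change of leader. If any fault is crowded, then $Q>s^8$, so there are at most $Q/s^9+1\le2Q/s^8$ periods. By (2) and Lemma 4.1(a), the expected number of intervals is at most $4E[Q]/s^8$. Write $\sum'$ for a sum over crowded faults. Lemma 4.2 and (1) give
$$E{\sum}'G_i^*(b_i)\le4s^6E[Q]+4\beta E[F']+\Lambda\Delta_n. \tag{3}$$

For a lower bound, put $y=s^4Ku(b)$. Since $-\ln y\ge1-y$ and $s\ge s_0$,
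$$h=-4\epsilon\ln s-(1-\epsilon)\ln y\ge\tfrac34-y.$$
Lemma 3.1(b) now yields
$$G_i^*(b_i)\ge\tfrac34-s^4\big(\bar v_i\{p:p\succeq_ib_i\}+K\bar v_i(b_i)\big). \tag{4}$$

We bound the two subtracted terms. Given the entire request sequence, the priorities and all earlier draws, the law of $e_i$ is at least $\epsilon\bar v_i$ entrywise. By Lemma 4.1(a),
$$E{\sum}'K\bar v_i(b_i)=E{\sum}'\frac K{c_i}\bar v_i(D_i)\le2s^2E\,\#\{i:e_i\in D_i\}\le2s^2E[Q].$$

For the other term, define a *spell* of a label to be a maximal interval of faults on which the label is exposed and the leader is constant. At most $Q$ spells start because a label becomes exposed. A change of leader at fault $i$ starts at most $c_i$ spells. By (2), the expected number of spells is at most $3E[Q]$.

Assign fault $i$ to the current spell of $\lambda_i$. The next fault with this label is the next request for $e_i$. If $e_i\succeq_ib_i$, the target $b_i$ is no longer alive then. So each spell is assigned at most one fault with $e_i\succeq_ib_i$, and
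$$E\sum_i\bar v_i\{p:p\succeq_ib_i\}\le s\,E\,\#\{i:e_i\succeq_ib_i\}\le3sE[Q].$$

Combining these bounds with (3) and (4) gives $(\frac34-4\beta)E[F']\le9s^6E[Q]+\Lambda\Delta_n$. The lemma follows since $4\beta\le\frac14$. ∎

The blocks account for the leading term. A block begins with at most $s^8$ alive targets, and $ON$ faults fewer than $s^9$ further times during it. By Lemma 4.1, *fewer than $K$ distinct targets are alive, and fewer than $K$ distinct labels are exposed, in any one block.*

Let $S_j$ be the set of pages in $C_j\setminus\{e_j\}$ that are not requested during $(t_j,t_{j+1}]$. Put $Z_j=\pi_j(S_j)$ and $\ell_j=-\ln Z_j\ge0$. If some target is alive at both $j$ and $j+1$, then $Z_j>0$, because $\pi_j\ge\eta\bar v_j$. In that case, extending vectors by zero outside the cache,
$$\pi_{j+1}=(1-\eta)\,\pi_j\mathbf 1_{S_j}/Z_j+\eta\bar v_{j+1}. \tag{5}$$
The next two lemmas relate the numbers $\ell_j$ first to gains and then to faults.

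**Lemma 4.4** *If a target $b$ is alive at faults $i\le i'$ of one block, then*
$$G_i^*(b)\ge(1-\epsilon)\sum_{j=i}^{i'-1}\ell_j-2\eta(i'-i)-25\ln s .$$

**Proof.** Let $W=C_i\cap S_i\cap\cdots\cap S_{i'-1}$, which contains $b$. By (5),
$$1\ge\pi_{i'}(W)\ge\eta\,\bar v_i(W)\prod_{j=i}^{i'-1}\frac{1-\eta}{Z_j}. \tag{6}$$

Let $B=\{p\in C_i:p\succeq_ib\}\setminus W$. No page of $B$ is requested during $(t_i,t_{i'}]$, because $b$ is not. So each page of $B$ was evicted at one of the faults $i,\ldots,i'-1$ and is still absent at fault $i'$. These pages carry distinct labels, all exposed at some fault of the block. Hence $|B|<K$.

By Lemma 3.1(c), the piles formed from $v_{i,j}$ and the true order satisfy $u(b)\le v_{i,j}(W)$. Jensen's inequality gives
$$G_i^*(b)\ge\ln(\beta\epsilon/K)-(1-\epsilon)\ln\bar v_i(W).$$
Now apply (6), using $\ln(1-\eta)\ge-2\eta$ and $K/(\beta\epsilon\eta)=2s^{24}\le s^{25}$. ∎

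Define $z_i=\min\big(\ln s,\,-\ln\pi_i\{p:p\succ_ie_i\}\big)$.

**Lemma 4.5** *(a) Given the request sequence and all draws preceding the choice of $e_i$, the mean of $z_i$ is at least $(1-\epsilon)^2$.*

*(b) Suppose that the next fault with label $\lambda_i$ is $i^+$, and that some target is alive at both $i$ and $i^+$. Then*
$$\sum_{j=i}^{i^+-1}\ell_j\ge z_i-s\eta(i^+-i).$$

**Proof.** For $0<y\le1$, the pages $e$ with $\pi_i\{p:p\succ_ie\}\le y$ form a final segment of the order, of $\pi_i$-mass at least $y$. If $e_i$ were drawn from $\pi_i$, the mean of $z_i$ would thus be at least $\int_0^{\ln s}e^{-x}dx=1-\epsilon$. The law of $e_i$ is at least $(1-\epsilon)\pi_i$ and $z_i\ge0$, so (a) follows.

For (b), put $P_j=Z_i\cdots Z_{j-1}\le1$, with $P_i=1$. By (5),
$$P_{j+1}\pi_{j+1}\le P_j\pi_j\mathbf 1_{S_j}+\eta\bar v_{j+1}.$$
Iterating and taking total masses gives
$$P_{i^+}\le\pi_i(S_i\cap\cdots\cap S_{i^+-1})+\eta(i^+-i).$$
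The page $e_i$ is requested at fault $i^+$, so every page in this intersection comes strictly after $e_i$ in the true order. Since $e^{z_i}\le s$, we obtain $P_{i^+}\le e^{-z_i}(1+s\eta(i^+-i))$. Take logarithms. ∎

**Lemma 4.6** $E[F'']\le(1+O(\epsilon))\,rE[Q]+\Lambda\Delta_n$.

**Proof.** Call a block, together with a target that is alive in it, a *visit*. A target that was also alive in an earlier block is alive at the first fault of the present one. There are at most $Q/s^9$ blocks after the first. The number of visits is therefore at most $Q+s^8Q/s^9=(1+\epsilon)Q$.

Within each block we maintain a bijection between $\mathcal L_i$ and $D_i$. We keep a pair as long as its label is exposed and its target is alive, and we pair the remaining elements by a fixed rule. A pair is formed only when a visit begins or when a target loses its label. By Lemma 4.1(b), at most $(1+\epsilon)Q+Q\le3Q$ pairs are formed.

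Let $b_i$ now denote the partner of $\lambda_i$. Call fault $i$ *closed* if its pair persists through the next fault $i^+$ with label $\lambda_i$, in the same block. Only the last fault assigned to a pair can fail to be closed. So at most $3Q$ faults in blocks are not closed.

Consider a visit of a target $b$, alive on the interval $I$ of the block, and let $i'=\max I$. Number the faults $i\in I$ with $b_i=b$ as $1,2,\ldots$. Let $J$ consist of those numbered at most $r$, and let $a_i$ be the minimum of $r$ and the number given to $i$. The target $b_i$, the value $a_i$ and membership in $J$ are all determined before the samples of fault $i$ are drawn. Within one visit, $\sum(r-a_i)\le r^2/2$. Writing $\sum''$ for a sum over all faults in blocks, we get
$$rF''\le{\sum}''a_i+(1+\epsilon)Qr^2/2. \tag{7}$$

It remains to bound $\sum''a_i$. In one visit, the intervals $[i,i^+)$ of the closed faults with $b_i=b$ are disjoint, since $b$ is paired with $\lambda_i$ throughout $[i,i^+]$. For $j\in[i,i^+)$, exactly $a_i$ members of $J$ are at most $j$. By Lemma 4.5(b),
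$$\sum_{i\in J}\sum_{j=i}^{i'-1}\ell_j\ \ge\sum_{\substack{i\in I\text{ closed}\\ b_i=b}}a_i\sum_{j=i}^{i^+-1}\ell_j\ \ge\sum_{\substack{i\in I\text{ closed}\\ b_i=b}}a_iz_i-rs\eta|I| .$$

Apply Lemma 4.4 to each $i\in J$ and sum over visits. The lengths $|I|$ add up to $\sum''c_i\le KF''$. If $\chi_i$ indicates membership in one of the sets $J$, then
$$\sum_i\chi_iG_i^*(b_i)\ge(1-\epsilon){\sum}''a_iz_i-3Qr\ln s-\big((s+2)r\eta K+25\ln s\big)F''.$$
On the other hand, Lemma 4.2(a) and (1) give
$$\sum_i\chi_iG_i(b_i)\le(1+\epsilon)Q\,(r^2/2+3\ln s)+4\beta KF''.$$
Both coefficients of $F''$ are $O(s^6)=O(\epsilon r)$. Take expectations and use Lemmas 4.2(b) and 4.5(a):
$$(1-\epsilon)^3E{\sum}''a_i\le\big(\tfrac12+O(\epsilon)\big)r^2E[Q]+O(\epsilon r)E[F'']+\Lambda\Delta_n .$$
Since $a_i\le r$, dropping the factor $(1-\epsilon)^3$ costs at most $3\epsilon rE[F'']$. Substituting in (7),
$$(1-O(\epsilon))\,rE[F'']\le(1+O(\epsilon))\,r^2E[Q]+\Lambda\Delta_n .$$
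The implied constants here do not depend on $s_0$, so the lemma follows for $s_0$ large enough. ∎

**Proof of Theorem 4.1(i).** Lemmas 4.3 and 4.6 give $E[A_n]\le(r+O(s^6))E[Q]+3\Lambda\Delta_n$. Either $s=O(1)$ or $(s-1)^7<R$. In both cases $r+O(s^6)\le R+O(1+R^{6/7})$. ∎

We turn to the lower bounds. They use only $k+1$ pages, including those of the initial cache. Exactly one of these pages is absent from the cache at any time, and we call it the *hole*. Independent uniform requests show that $\rho\ge1$ always.

**Lemma 4.7** *Make $M$ independent uniform draws from $k$ pages. Let $Y$ count the pages of a fixed subset of size $k'\ge1$ that are never drawn. Then*
$$E\Big[\frac1{1+Y}\Big]\le\frac6{k'}\,e^{M/(k-1)}.$$

**Proof.** The mean of $Y$ is $\mu=k'(1-1/k)^M\ge k'e^{-M/(k-1)}$. Since $1-2/k\le(1-1/k)^2$, its variance is at most $\mu$. Chebyshev's inequality gives $\Pr(Y<\mu/2)\le4/\mu$, and otherwise $1/(1+Y)\le2/\mu$. ∎

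Assume that $R$ exceeds a large absolute constant, since otherwise Theorem 4.1(ii) is trivial. Put $L=\lfloor k(R-R^{2/3})\rfloor$ and $T=L/k$.

**Lemma 4.8** *Let $b$ be uniform among the $k+1$ pages and independent of an algorithm's initial state. Present $L$ independent requests, uniform on the pages other than $b$. At a fault at step $t$, give the algorithm $m$ words of length $L-t$, whose letters are further independent draws of the same kind. Then the expected number of faults is at least $R-O(R^{2/3})$.*

**Proof.** Let $\tau\in\{0,\ldots,L,\infty\}$ be the first step after which the hole is $b$. Each step $t\le\min(\tau,L)$ is a fault with conditional probability $1/k$. The expected number of faults is therefore at least $T\Pr(\tau=\infty)$, and it suffices to prove $\Pr(\tau<\infty)=O(R^{-1/3})$.

Let $I_t$ be the fault indicator for $t\le\tau$, and an independent Bernoulli variable of mean $1/k$ for $t>\tau$. Then $I_1,\ldots,I_L$ are independent with mean $1/k$. The number of letters seen through step $\tau$ is at most
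$$M=L+m\sum_tI_t(L-t).$$
For large $R$,
$$E[M]\le km\big(T+\tfrac12T^2\big)\le km\big(\tfrac12R^2-\tfrac34R^{5/3}\big),\qquad\mathrm{Var}(M)\le k^2m^2R^3 .$$
Put $M^*=\lfloor km(R^2-R^{5/3})/2\rfloor$. By Chebyshev's inequality, $\Pr(M>M^*)\le16R^{-1/3}$ and $\Pr(\sum_tI_t>2R)\le1/R$.

Regard all letters, in requests and samples alike, as read from one tape of independent draws. Given what the algorithm has seen, $b$ is uniform on the pages not yet read, since all these pages have the same likelihood. While at most $M^*$ letters have been read, there are at least $1+Y$ such pages, where $Y$ counts the pages other than $b$ missing from the first $M^*$ letters.

Since $mR^2/2=\ln k$, we have $M^*/(k-1)\le\ln k+1-R^{5/3}/2$. By Lemma 4.7, for each $i$, the probability that the $i$th eviction chooses $b$ with at most $M^*$ letters read is at most $6e^{1-R^{5/3}/2}$. Therefore
$$\Pr(\tau<\infty)\le\frac1{k+1}+\frac{16}{R^{1/3}}+\frac1R+12Re^{1-R^{5/3}/2}=O(R^{-1/3}),$$
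where we used $k\ge e^{R^2/2}$. ∎

We must now repeat this experiment so that $ON$ knows each hidden page when its phase begins, while earlier samples do not reveal it.

**Proof of Theorem 4.1(ii).** Let $f$ assign a page to every word whose length is a multiple of $L$. It defines a source whose requests $jL+1,\ldots,(j+1)L$, called phase $j$, are independent and uniform on the pages other than $f(X_1^{jL})$. An algorithm that knows $f$ can evict this page at its first fault in the phase. Hence $E[ON_{JL}]\le J$ for all $J$.

Choose the values of $f$ independently and uniformly. Call phase $j$ *spoiled* if a sample drawn at some time $t\le jL$ begins with $X_{t+1}^{jL}$. For every $f$, a fault at time $t$ has probability at most $1/k$, and each resulting sample matches with conditional probability at most $k^{-(jL-t)}$. So the phase is spoiled with probability at most $2m/k$. This is $O(1/R)$, because $m\le\ln k$ and $R\le\sqrt{2\ln k}$.

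Fix a word $w$ of length $jL$, and generate all requests and samples from independent random seeds. Up to time $jL$, the value $f(w)$ is consulted only when a sample completes the current request prefix to $w$. Consider the event that $X_1^{jL}=w$ and phase $j$ is not spoiled. This event, and the algorithm's state on it, are determined by the seeds and coins used so far and by the values of $f$ at words other than $w$. Conditionally on these data, $b=f(w)$ is uniform.

For a sample drawn during phase $j$, the part inside the phase is as in Lemma 4.8. The rest is generated from the observed letters, fresh seeds and values of $f$ at longer words, so it gives no further information about $b$. Thus Lemma 4.8 applies. Averaged over $f$, every phase costs at least $R'=R-O(R^{2/3})$.

The ratios $E[A_{JL}\mid f]/J$ are bounded by $L$. By the reverse Fatou lemma, some $f$ satisfies $\limsup_JE[A_{JL}\mid f]/J\ge R'$. Competitiveness on this source forces $\rho\ge R'$. ∎

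Theorem 4.2 requires one more estimate.

**Lemma 4.9** *For the marker version on a stationary source, $\Delta_n=o(n)$.*

**Proof.** It suffices to show $\sum_{n/2<t\le n}E[\delta_t]=o(n)$ along powers of two. In this range the context length $d$ is constant, with $d\to\infty$ and $N^d=n^{o(1)}$.

Fix a window length $w$. Let $\phi_q$ be the point mass at $\mathrm{ord}(X_{q+1}^{q+w})$. Let $\mathcal N_q$ be the event that some page occurs after time $q$ but not in this window. Its probability $\nu_w$ tends to $0$ as $w\to\infty$. Outside $\mathcal N_q$, lengthening the window does not change the order.

Put $\psi_q=E[\phi_q\mid X_1^q]$ and $\psi'_q=E[\phi_q\mid X_{q-d+1}^q]$. By stationarity, $\psi'_q$ is a fixed function of the context. Martingale convergence, applied to the two-sided extension of the source, gives
$$\kappa_d:=\sup_{q\ge d}E\|\psi_q-\psi'_q\|_1\to0 .$$
Let $\xi_q=2\cdot\mathbf 1_{\mathcal N_q}+\|\psi_q-\psi'_q\|_1\le4$. If time $t$ has markers $q_1<\cdots<q_J$ with $J\ge1$, the triangle inequality gives
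$$2\delta_t\le\frac{2w}J+\frac1J\Big\|\sum_{l\le J}(\phi_{q_l}-\psi_{q_l})\Big\|_1+\frac1J\sum_{l\le J}\xi_{q_l}+E[\xi_t\mid X_1^t]. \tag{8}$$

For each context and each $J\ge0$, at most one time has that context and exactly $J$ markers. The successive occurrences $q_l$ of a fixed context are stopping times. The bounded vectors $\phi_{q_l}-\psi_{q_l}$, taken as zero when $q_l=\infty$, are therefore orthogonal in $L^2$ when their indices differ by at least $w$. So the sum of the first $J$ of them has expected norm $O(\sqrt J)$, with a constant depending on $w$ and $N$. The first two terms of (8), together with the times that have no marker, contribute $O(N^d\sqrt n)=o(n)$ in total.

Hardy's inequality [6] states that $\sum_J(J^{-1}\sum_{l\le J}x_l)^2\le4\sum_lx_l^2$ for nonnegative $x_l$. Apply it to each context, and then use $\xi_q^2\le4\xi_q$ and the Cauchy–Schwarz inequality. This bounds the total expectation of the third term by $4n\sqrt{2\nu_w+\kappa_d}$. The last term contributes at most $n(2\nu_w+\kappa_d)$. Let $n\to\infty$ and then $w\to\infty$. ∎

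**Proof of Theorem 4.2.** Combine Theorem 4.1(i) with Lemma 4.9. ∎

**Proof of Theorem 4.3.** Since $\rho\ge1$, we may assume that $k$ is large and $m\le\ln k$. Now put $L=\lfloor(k-1)(\ln k)/(2m)\rfloor$ and $T=L/k$, and fix a page $b$. The source repeats independent rounds. Each round consists of $L$ independent uniform requests to the other $k$ pages, followed by a uniform permutation of all $k+1$ pages. A *cycle* runs from one request for $b$ to just before the next. Evicting $b$ whenever possible costs at most two faults per cycle.

With probability at least $1/2$, at least $k/2$ pages precede $b$ in the permutation in which a cycle starts. Condition on this event. Consider the stretch from just after that request for $b$ to the end of the following $L$ uniform requests. At any fault in this stretch, at least $k/2-1$ of those preceding pages are cached.

Let $V$ consist of $b$ and those cached preceding pages that occur in none of the $m$ samples before the next full permutation. Given these initial parts of the samples, the joint law of the sampled orders is invariant under permutations of $V$. By symmetry, $b$ is evicted with conditional probability at most $1/|V|$. The initial parts contain at most $mL$ uniform requests. By Lemma 4.7, each fault in the stretch therefore evicts $b$ with probability at most $\gamma=O(k^{-1/2})$.

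Let $\varphi$ be the expected number of faults in the stretch. The hole is not $b$ at its start, and becomes $b$ during it with probability at most $\gamma\varphi$. Hence $\varphi\ge T(1-\gamma\varphi)$, which gives $\varphi\ge T/(1+\gamma T)=\Omega((\log k)/m)$. Each cycle costs at least $\varphi/2$ in expectation, and there is one cycle per round. ∎

## 5 Concluding Remarks and Further Work

We determined the optimal ratio with $m$ samples per fault up to a constant factor for all $m$, and up to a factor $1+o(1)$ for $m=o(\log k)$. The result is asymptotic. Our parameters were chosen to keep the proof short, and the implied constants are large. It remains to find the second-order term, and the exact constant when $m$ is much larger than $\log k$.

The source used for Theorem 4.1(ii) is not stationary. That theorem measures the value of samples when the past cannot replace them, and it does not restrict algorithms that learn a fixed stationary source from an arbitrarily long history. Likewise, Theorem 4.2 removes the mixing assumption of [16] and uses far fewer markers per eviction, but it does not improve the constant 4, and its sampler still stores the history. It would be interesting to determine the joint trade-off between stored history, markers per fault and competitive ratio on stationary sources.
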